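# A Short Proof of the Parkes–Singh Theorem on Online Mechanism Design

Claude

*Autonomous unpublished manuscript*

## Abstract

In online mechanism design a center makes a sequence of decisions for agents who can lie about their values and about when they come and go. Parkes and Singh showed that their online VCG mechanism, run with an optimal policy of a finite-horizon Markov Decision Process (MDP), is Bayes-Nash incentive compatible. We give a short proof that uses nothing about MDPs beyond the one-period recursion defining the optimal value. As in the original argument, agents cannot report before they arrive, the decision space allows stalling, and the model of future arrivals is correct whether or not a given agent has reported truthfully. The proof follows a single quantity that no report can change, that no decision can raise in expectation, and that ends as the agent's utility.

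## 1 Introduction

Mechanism design asks how payments can make it rational for agents to disclose what they know. In the online version of the problem, agents appear over time and the center has to act before it has heard from all of them. An agent can then manipulate in two ways: it can send a false report, and it can send its report late.

Parkes and Singh [1] model the center's problem as an MDP. Their *online VCG mechanism* follows an optimal policy and charges each agent its reported value less a discount. The discount is the amount by which the agent's report raised the MDP-value. Their main result [1, Theorem 3] is that, with a correct model and a decision space that includes stalling, immediate and truthful reporting is a Bayes-Nash equilibrium. The difficulty is that both MDP-values in the discount are evaluated at a time that the agent chooses.

Our contribution is a proof in which that time plays no role. We track

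*(welfare forecast given the agent's true type) − (the center's welfare forecast) + (discount earned so far).*

A report moves the last two terms by amounts that cancel. A decision is optimal for the center's forecast and feasible for the true one, so it cannot raise the total in expectation. At the horizon the total is the agent's utility. The same argument covers an agent who watches the system before choosing when and what to report.

### 1.1 Related Work

Friedman and Parkes [2] introduced the problem and the *delayed* VCG mechanism, which settles payments at the horizon. The proof in [1] first treats that mechanism, by building a policy that imitates a misreport. It then uses a value-consistency lemma, on the runs with and without the agent, to show that the two mechanisms have equal expected payments.

The closest work, and the shortest earlier proof we know, is that of Parkes [3], which avoids the delayed mechanism.[^1] It rewrites the payment in terms of expected sums of rewards. It then moves the start of two such sums back from the reported arrival to the true one, and identifies one of them as independent of the report. Finally, it appeals to the optimality of the policy against the whole course of decisions that a misreport induces. We replace these three multi-period steps by one comparison within a single period.

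The ingredients of our proof have precedents. Bergemann and Välimäki [4] combine marginal contributions with one-period deviation arguments for agents whose types evolve, and Cavallo et al. [5] extend their mechanism to changing populations. Accounting for a report by the change it makes to anticipated payoffs is central to Athey and Segal [6] and Csóka [7]. Summing a one-period Bellman inequality is the standard verification argument of dynamic programming [8]. What we add is the choice of the quantity to be tracked. Gershkov et al. [9] study strategic arrivals that are informative about later ones, a case outside the theorem proved here.

## 2 Preliminaries

In this section we recall the model of [1] and state its hypotheses explicitly. The center makes decisions $\mathbf{k}=(k_1,\dots,k_T)$. Agent $j$ has a type $\theta_j=(a_j,d_j,v_j)$, consisting of an arrival period, a departure period and a valuation for the decisions made between the two. Its value accrued through period $t$ is $v_j(\mathbf{k}_{\le t})$, which is zero for $t<a_j$. Its utility is $v_j(\mathbf{k})$ minus its payment, and it maximizes expected utility.

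An agent sends at most one report $\hat\theta_j=(\hat a_j,\hat d_j,\hat v_j)$. The report is sent in period $\hat a_j\ge a_j$, and may otherwise be any type.

A state $h$ in period $t$ lists the reports through period $t$ and the decisions through period $t-1$. The center picks a decision $k$ from a finite set $K(h)$. The next state is $hkz$, where $z$ is the next period's batch of reports, whose law in the center's model is $P(\cdot\mid h,k)$. After period $T$ the batch is empty and the state is terminal. The reward $R(h,k)$ is the increase in total accrued value, computed from the types listed in $h$. The optimal MDP-value is zero in terminal states, and elsewhere

$$V^*(h)=\max_{k\in K(h)}\big\{R(h,k)+E_{z\sim P(\cdot\mid h,k)}\,V^*(hkz)\big\}.$$

An optimal policy $\pi^*$ selects a maximizer in every state. All expectations are assumed finite.

Define the *welfare forecast* $W(h)$ as $V^*(h)$ plus the value accrued before the current period, again computed from the types listed in $h$. Adding the accrued value to both sides of the recursion gives

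$$W(h)=\max_{k\in K(h)}E_{z\sim P(\cdot\mid h,k)}\,W(hkz),\qquad\text{attained at }k=\pi^*(h).\tag{1}$$

In a terminal state, $W(h)$ is the total value of $\mathbf{k}$ to the listed types.

From now on, fix an agent $i$ with true type $\theta=(a,d,v)$, and let all other agents be truthful. Within each period the others report first, then $i$ may report, and then the center decides. This order can only add to what $i$ knows. Let $h_0$ be the state that $i$ finds in period $a$, before it has had a chance to report.

For a state $h$ in period $a$ or later, the *corrected state* $h^\theta$ is obtained by deleting the report of $i$, if there is one, and entering $\theta$ in period $a$. Decisions and other agents' reports are kept, so $(hkz)^\theta=h^\theta kz$ for any batch $z$ of other agents' reports.

The two hypotheses below are required for every agent and type, in the states that the agent's available strategies can reach.

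**Definition 1 (correct model)** *Given everything up to and including decision $k$ in state $h$, the next batch of other agents' reports has the law that the model assigns (a) in the corrected state, $P(\cdot\mid h^\theta,k)$, and (b) in the center's state, $P(\cdot\mid h,k)$.*

This holds, for example, when arrivals in different periods are independent and their distribution is known. The proof in [1] relies on part (b) when it applies value-consistency to the run with a misreport and to the run without $i$. We show in Section 4 that it cannot be dropped.

**Definition 2 (stalling)** *Whenever the center decides in state $h$, its decision $\pi^*(h)$ also belongs to $K(h^\theta)$.*

In words, a center that knew the truth would still be free to act as it does when $i$ is late or lying. This is the feasibility of imitation invoked in the proof of [1, Theorem 1]. By induction on the period, it also ensures that $h^\theta$ is a valid state.

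**Example.** (One item) Until the item is sold, the center may hold it or give it to any agent who has reported. Then $K(h)\subseteq K(h^\theta)$, so stalling holds.

**Definition 3 (Bayes-Nash incentive compatibility)** *For every $i$, $\theta$ and $h_0$, reporting $\theta$ in period $a$ maximizes the expected utility of $i$ when the other agents are truthful.*

We allow a deviating agent to randomize, and to base the timing and content of its report on everything it has seen. Restricting to fixed misreports, and averaging over anything in $h_0$ that $i$ does not observe, gives [1, Definition 4]. We write $\hat v$ for the valuation that $i$ reports, with $\hat v=0$ if it never reports.

## 3 The Delayed VCG Mechanism

In this section we treat the delayed mechanism, which shows half of the idea. Section 4 does not depend on it.

**Definition 4 (delayed VCG mechanism)** *The center follows $\pi^*$. At the horizon it charges agent $i$ the amount $\hat v(\mathbf{k})-(S-S_{-i})$. Here $S$ is the total reported value of the decisions, and $S_{-i}$ is the total value in a run of $\pi^*$ on the other agents alone.*

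**Theorem 1 ([1, Theorem 1])** *If the model satisfies Definition 1(a) and the decision space includes stalling, then the delayed VCG mechanism is Bayes-Nash incentive compatible.*

**Proof.** In the terminal state $h$, the utility of $i$ is $v(\mathbf{k})-\hat v(\mathbf{k})+S-S_{-i}=W(h^\theta)-S_{-i}$. Agent $i$ cannot affect $S_{-i}$. Each decision is feasible in the corrected state, so by (1) it does not raise $W(h^\theta)$ in expectation. Hence the expected terminal value of $W(h^\theta)$ is at most $W(h_0^\theta)$. If $i$ is truthful, every decision is made in a state with $h=h^\theta$, and (1) gives equality. $\square$

## 4 The Online VCG Mechanism

We now turn to the main theorem.

**Definition 5 (online VCG mechanism)** *The center follows $\pi^*$. If the report of agent $i$ changes the state from $h^-$ to $h^+$, then its discount is*

$$D=V^*(h^+)-V^*(h^-).$$

*The agent pays $\hat v(\mathbf{k})-D$ in its commitment period, when $\hat v(\mathbf{k})$ has been determined. An agent that never reports has $D=0$ and pays nothing.*

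This is [1, Definition 5]: a report does not affect earlier decisions, so $h^-$ is the state that the system without $i$ would have reached. A newly reported type has accrued no value, so we also have

$$D=W(h^+)-W(h^-).\tag{2}$$

**Theorem 2 ([1, Theorem 3])** *If the model is correct and the decision space includes stalling (Definitions 1 and 2), then the online VCG mechanism is Bayes-Nash incentive compatible.*

**Proof.** Fix any strategy for $i$, and follow the quantity

$$U=W(h^\theta)-W(h)+D,$$

where $h$ is the center's current state and $D$ is zero until $i$ reports. Its initial value $U_0=W(h_0^\theta)-W(h_0)$ does not depend on the strategy. The state changes in two ways.

*Agent $i$ reports.* This leaves $h^\theta$ unchanged and, by (2), adds the same amount to $W(h)$ and to $D$. So $U$ does not change.

*The center takes $k=\pi^*(h)$ and the next batch $z$ arrives.* The decision is optimal in $h$ and feasible in $h^\theta$, and the model is correct in both states. Conditionally on the past, (1) gives

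$$E\,W(hkz)=W(h),\qquad E\,W(h^\theta kz)\le W(h^\theta).$$

So $U$ does not rise in expectation.

In the terminal state the other agents' values cancel, and $U=v(\mathbf{k})-\hat v(\mathbf{k})+D$ is the utility of $i$. Its expected utility is therefore at most $U_0$. By reporting $\theta$ at once it obtains $\hat v=v$ and $D=U_0$, and hence utility exactly $U_0$. $\square$

The other properties noted in [1] can be read off. The equilibrium is **efficient**, since $\pi^*$ runs on the true types. A truthful agent receives $U_0=V^*(h_0^\theta)-V^*(h_0)$ on every sample path. The mechanism is thus *ex post* **individually rational** when this is nonnegative, which is the value-monotonicity condition. It is **budget-balanced** in expectation when $E\,v(\mathbf{k})\ge U_0$ under truthful reporting, which is the no-positive-externalities condition.

The following example shows that Theorem 2 is false without Definition 1(b). In particular, the i.i.d. assumption of [1] has to be read as describing a stream of arrivals, and not a population of known size.

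**Example.** (A known number of agents) There are two periods, one item and exactly two agents. Types, written as (arrival, departure, value), are independent and uniform on $A=(1,1,1)$, $B=(1,2,3)$ and $C=(2,2,3)$. Stalling and Definition 1(a) hold. Let $i$ have type $B$, and compare the truth with waiting and reporting $C$. In both cases its utility equals its discount.

If the other agent has type $B$ or $C$, both discounts are $0$. If the other agent has type $A$, the truthful discount is at most $3-1=2$. When $i$ waits instead, the center is sure that a type $C$ is coming and holds the item, so the discount is $3-0=3$. Waiting therefore gains at least $1/3$ in expectation. This is so whether the system without $i$ is modeled as having one agent or as still expecting a second.

## 5 Discussion

We proved the incentive theorem of Parkes and Singh from the recursion (1) alone. Each hypothesis enters at one visible place. The form of the discount makes a report neutral, correctness of the model lets us apply (1) to the actual arrivals, and stalling supplies the only inequality. False reports and late reports need no separate treatment, because each just leaves the center deciding in a state other than $h^\theta$.

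The proof also suggests where to look when the hypotheses are relaxed. If the MDP is solved only approximately, one has to control the errors in the two displayed relations of the decision step. If the center learns about future arrivals from past ones, the states $h$ and $h^\theta$ carry different predictions, and the last example shows that the mechanism can then fail.

[^1]: Our account of the proof in [3] is from memory.
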